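\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\NAM}{\textsc{UC-CURL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{A Short Proof of Zero Constraint Violations for\\ Concave Utility Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \NAM\ algorithm of Agarwal, Bai and Aggarwal, which maximizes a concave utility under convex constraints in an unknown ergodic Markov decision process. We give a short, self-contained proof that it has $\tilde O(1/\sqrt T)$ regret and zero constraint violation with high probability. The proof rests on one estimate: however the agent chooses occupancy measures from its confidence sets, its empirical state-action frequencies stay close to an average of those measures. The estimate follows by telescoping an explicit combination of hitting times of the true chain. It needs no mixing rate, no discounted values and no bias function of an optimistic model. The original statement omits a factor in the regret and a feasibility condition. We supply both, and show by examples that neither can be dropped.
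\end{abstract}

\section{Introduction}

A controller that shares a resource among users may want to maximize a concave measure of fairness while keeping some long-run costs within a budget. When the dynamics are unknown, the budget has to be met on the same trajectory from which they are learned. \citet{agarwal2022concave} proposed \NAM\ for this problem. In each epoch it selects the best occupancy measure among all statistically plausible models, subject to a slightly tightened constraint. Their main result, Theorem~5.6, states that after $T$ steps the regret is $\tilde O(1/\sqrt T)$ and the constraint holds exactly, with probability at least $1-T^{-5/4}$.

The difficulty is that the agent plans in one model and acts in another. The usual identity expresses the resulting loss as a model error times a bias function, and it can be written in two ways. In the first, errors are weighted by the true visit frequencies, so they are easy to sum. But the bias then belongs to the optimistic model, which need not be ergodic. In the second, the bias belongs to the true model and is easy to bound. But errors are then weighted by the planned frequencies, which the agent may never realize. The original proof takes the first route.

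We take the second route, and add the model error to the reward \emph{before} forming the bias. If this enlarged reward has long-run mean at least one in the true model, it already dominates any planned reward. If the mean is below one, its bias has span at most the maximal hitting time $T_M$, and the added term cancels the error weighted by the planned frequencies. In both cases we obtain a one-step inequality that can be summed directly along the trajectory.

Our contributions are as follows. First, we replace the Bellman error analysis by this inequality (Lemma~\ref{lem:drift}), whose proof uses only the first-step equations for hitting times. Second, we derive both the regret and the constraint guarantee from a single total variation bound (Lemma~\ref{lem:track}). The only results quoted are the inequalities of Hoeffding and Azuma. Third, the resulting Theorem~\ref{thm:main} has explicit constants and drops the geometric mixing assumption, together with the regret term that it caused. Finally, Section~\ref{sec:compare} compares it with the printed theorem and explains the two corrections that the latter needs.

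\section{Related Works}

\noindent\textbf{Constrained and Concave Utility RL:} The closest work is \citet{agarwal2022concave}, to whom the algorithm and the theorem are due. \citet[Chapter~2]{aggarwal2024} present the same Bellman error argument for linear objectives and constraints. We know of no other proof of the theorem. Table~\ref{tab:compare} compares that argument with ours. For linear objectives and constraints, \citet{singh2020} obtained cumulative regret $\tilde O(T^{2/3})$ by optimism. \citet{chen2022} identified the span of the optimistic bias as the obstacle, and reached $\tilde O(\sqrt T)$ with a policy optimization algorithm. \citet{yu2026} obtain $\tilde O(\sqrt T)$ cumulative regret and violation in weakly communicating models by augmenting the state. These results concern other algorithms and do not give zero violation with nonlinear objectives and constraints.

\medskip
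\noindent\textbf{Hitting Times and Optimism:} \citet[Theorem~4]{bartlett2009} bound differences of the optimal bias by the gain times a hitting time. The explicit formula for the bias that we rederive in Appendix~\ref{app:drift} is due to \citet[Theorem~2]{ortner2024}. He uses it for perturbation bounds in the style of \citet{cho2000}, which involve the largest error of any row of the kernel. Here each row must be weighted by how often it is actually used. Trading an optimistic model for a reward bonus is familiar in episodic problems \citep{neu2020}, and our cap on the mean resembles the clipping of optimistic values in \citet{azar2017}. \citet{chen2022} also form the bias of a bonus, under an optimistic kernel. The confidence sets, the doubling rule, the discarding of early epochs and the telescoping within an epoch come from \citet{jaksch2010}. Lemma~\ref{lem:slater} is the standard mixture argument, used also by \citet{agarwal2022concave} and \citet{chen2022}. What we add is the case distinction in Lemma~\ref{lem:drift} and the shorter analysis that it permits.

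\begin{table}[htbp]
\centering\small
\begin{tabular}{|p{3.2cm}|p{6.1cm}|p{5.2cm}|}
\hline
Step & \citet{agarwal2022concave} & This work\\
\hline
Comparing models & Discounted values, Bellman errors, resolvent limit & One-step inequality\\
\hline
Bounding the bias & Operator iteration for an extremal plausible kernel & Immediate from an explicit formula\\
\hline
Passing to the trajectory & Geometric mixing and two martingale estimates & Telescoping and one martingale estimate\\
\hline
Counting epochs & Quoted logarithmic bound & Absorbed in the sum of confidence radii\\
\hline
Reward and costs & Two decompositions of three terms each & One total variation bound\\
\hline
\end{tabular}
\caption{Ingredients of the two analyses of \NAM.}
\label{tab:compare}
\end{table}

\section{Problem Formulation}

Consider a Markov decision process with $S$ states $\cS$, $A$ actions $\cA$, an unknown kernel $P$ and an arbitrary initial distribution. The reward $r$ and the costs $c_1,\dots,c_d$ are known functions from $\cS\times\cA$ to $[0,1]$. A policy $\pi$ is stationary and possibly randomized, and induces the chain $P_\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a)$. Let $m_\pi(s,x)$ be the expected time that this chain takes to reach $x$ from $s$, with $m_\pi(x,x)=0$.

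\begin{assumption}\label{as:hit}
There is a finite $T_M\ge1$ such that $m_\pi(s,x)\le T_M$ for all $\pi,s,x$.
\end{assumption}

\begin{assumption}\label{as:fg}
The known functions $f:[0,1]\to\mathbb R$ and $g:[0,1]^d\to\mathbb R$ are concave and convex, respectively. Both are $L$-Lipschitz in the $\ell_1$ norm.
\end{assumption}

For a probability vector $q$ on $\cS\times\cA$, write $\ip qu=\sum_{s,a}q(s,a)u(s,a)$ and
\[
F(q)=f(\ip qr),\qquad G(q)=g(\ip q{c_1},\dots,\ip q{c_d}).
\]
The distance $\tv{q-q'}=\frac12\|q-q'\|_1$ is the maximum of $\ip{q-q'}u$ over functions $0\le u\le 1$, and the maximum is attained at an indicator. In this distance, $F$ is $L$-Lipschitz and $G$ is $Ld$-Lipschitz. Also, $F$ is concave and $G$ is convex.

Call $q$ \emph{balanced} for a kernel $\tilde P$ if
\begin{equation}\label{eq:balance}
\sum\nolimits_a q(s',a)=\sum\nolimits_{s,a}q(s,a)\tilde P(s'|s,a)\qquad\text{for all }s'.
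\end{equation}
The steady-state occupancy measure of every policy is balanced for $P$. Let $q^*$ be the occupancy measure of a policy that maximizes $F$ subject to $G\le0$.

\begin{assumption}\label{as:slater}
Some policy has an occupancy measure $q^\circ$ with $G(q^\circ)\le-\delta$, where $\delta>0$.
\end{assumption}

The agent knows neither $\delta$, nor $q^\circ$, nor the horizon $T$. Let $\hat q$ be the empirical distribution of the pairs $(s_1,a_1),\dots,(s_T,a_T)$ that it visits. The regret and the constraint violation are
\[
R(T)=F(q^*)-F(\hat q),\qquad C(T)=\max\{0,G(\hat q)\}.
\]
These are the definitions of \citet{agarwal2022concave}. They also assume that every $P_\pi$ converges to stationarity at a rate $C\rho^t$. We do not need this, and the chains may be periodic.

\section{Algorithm}

We recall \NAM, which has one parameter $K>0$. Epoch $e$ starts at time $t_e$, with $t_1=1$, and $e(t)$ denotes the epoch containing step $t$. Let $N_e(s,a)$ count the visits to $(s,a)$ before $t_e$, and put $n_e=\max\{1,N_e\}$. Let $\hat P_e(s'|s,a)$ be the number of those visits that led to $s'$, divided by $n_e(s,a)$. A kernel $\tilde P$ is \emph{plausible} in epoch $e$ if
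\begin{equation}\label{eq:conf}
\|\tilde P(\cdot|s,a)-\hat P_e(\cdot|s,a)\|_1\le\sqrt{\frac{14S\log(2At_e)}{n_e(s,a)}}\qquad\text{for all }s,a.
\end{equation}
A \emph{plan} is a pair $(q,\tilde P)$ with $\tilde P$ plausible and $q$ balanced for $\tilde P$. As in Appendix~B of \citet{agarwal2022concave}, kernels may have zero entries, so the plans form a nonempty compact set. In epoch $e$ the agent does the following, breaking ties by a fixed rule.
\begin{enumerate}
\item It sets $\epsilon_e=K\sqrt{(\log t_e)/t_e}$ and selects a plan $(q_e,\tilde P_e)$ that solves
\begin{equation}\label{eq:program}
\max F(q)\quad\text{subject to}\quad G(q)\le-\epsilon_e.
\end{equation}
\item It plays $\pi_e(a|s)=q_e(s,a)/\sum_{a'}q_e(s,a')$, defined arbitrarily where the denominator vanishes.
\item It ends the epoch as soon as some pair $(s,a)$ has been visited $n_e(s,a)$ times within it.
\end{enumerate}
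If \eqref{eq:program} is infeasible, the agent uses some other plan, which we call a \emph{fallback}. The original paper suggests dropping the constraint. We allow any rule, and call the fallback \emph{cautious} if it minimizes $G$ over all plans.

The stopping rule has two consequences. If step $t$ lies in epoch $e$, each pair was visited at most $n_e(s,a)-1\le N_e(s,a)$ times in steps $t_e,\dots,t-1$. Summing over pairs gives $t-t_e\le t_e-1$. Hence, if step $t$ is the $k$th visit to $(s_t,a_t)$ overall,
\begin{equation}\label{eq:doubling}
t\le 2t_e-1\qquad\text{and}\qquad k\le 2n_e(s_t,a_t).
\end{equation}

\section{Regret Analysis}

We show that the plans are good, and then that the trajectory follows them. The first lemma bounds the price of tightening the constraint.

\begin{lemma}\label{lem:slater}
Suppose that $P$ is plausible in epoch $e$. Then $F(q^*)-F(q_e)\le L\epsilon_e/\delta$. If also $\epsilon_e\le\delta$, then \eqref{eq:program} is feasible.
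\end{lemma}
\begin{proof}[Proof Sketch]
Move from $q^*$ a fraction $\epsilon_e/\delta$ of the way to $q^\circ$. Appendix~\ref{app:slater} has the full proof.
\end{proof}

The second lemma is the heart of the argument. It compares the planned value of any bounded reward with one step of the true chain, started from any state.

\begin{lemma}\label{lem:drift}
Let $q$ be balanced for an arbitrary kernel $\tilde P$, and let $\pi$ be a policy with $q(s,a)=\pi(a|s)\sum_{a'}q(s,a')$. Put $b(s,a)=\tv{\tilde P(\cdot|s,a)-P(\cdot|s,a)}$. For every $u:\cS\times\cA\to[0,1]$ there is a function $h:\cS\to[0,T_M]$ such that, for all $s$,
\begin{equation}\label{eq:drift}
\ip qu\le\sum\nolimits_a\pi(a|s)\big(u(s,a)+T_M\,b(s,a)\big)+h(s)-(P_\pi h)(s).
\end{equation}
\end{lemma}
\begin{proof}[Proof Sketch]
A nonnegative combination $h$ of hitting times makes the right side equal to a constant $\lambda$, and satisfies $h\le\lambda T_M$. If $\lambda\ge1$, use $h/\lambda$. If $\lambda<1$, averaging against $q$ gives $\lambda\ge\ip qu$. Appendix~\ref{app:drift} has the full proof.
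\end{proof}

Now fix $T\ge2$; for $T=1$ a guarantee with probability $1-T^{-5/4}$ is empty. Write
\[
\omega=\sqrt{(\log T)/T},\qquad \Delta=25\,T_MS\sqrt A\,\omega .
\]
Call an epoch \emph{late} if $\sqrt T\le t_e\le T$, and call a step $t\le T$ late if its epoch is late. By \eqref{eq:doubling}, fewer than $2\sqrt T$ steps are not late. Step $T$ is late, since $t_{e(T)}\ge(T+1)/2\ge\sqrt T$. So the late steps form a nonempty final segment of $\{1,\dots,T\}$. Let $\bar q$ be the average of $q_{e(t)}$ over this segment.

\begin{lemma}\label{lem:track}
For any rule that selects a plan in each epoch from the past observations, the following holds with probability at least $1-T^{-5/4}$. The kernel $P$ is plausible in every late epoch, and $\tv{\bar q-\hat q}\le\Delta$.
\end{lemma}
\begin{proof}[Proof Sketch]
Sum \eqref{eq:drift} over the late steps, for each indicator $u$. The function $h$ telescopes within each epoch, $b$ is at most the confidence radius, and the remainder is a supermartingale. Appendix~\ref{app:track} has the full proof.
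\end{proof}

The theorem follows from Lemmas~\ref{lem:slater} and~\ref{lem:track} by Jensen's inequality. Appendix~\ref{app:main} carries this out.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:hit}--\ref{as:slater} hold, let $T\ge2$, and run \NAM\ with any $K\ge50\,LdT_MS\sqrt A$ and any fallback. With probability at least $1-T^{-5/4}$,
\begin{equation}\label{eq:regret}
R(T)\le L\Big(\frac{3K}{\delta}+25\,T_MS\sqrt A\Big)\sqrt{\frac{\log T}{T}},
\end{equation}
and $C(T)=0$ whenever at least one of the following holds:
\begin{enumerate}
\item[(a)] $\epsilon_e\le\delta$ in all late epochs or, more generally, no late epoch needs a fallback;
\item[(b)] the fallback is cautious and $\delta\ge25\,LdT_MS\sqrt{A(\log T)/T}$;
\item[(c)] $\delta^2\ge10\,LdK\sqrt{(\log T)/T}$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the Original Statement}\label{sec:compare}

Theorem~5.6 of \citet{agarwal2022concave} takes $K=\Theta(LdT_MS\sqrt A+CSA/(1-\rho))$. It asserts that, with probability at least $1-T^{-5/4}$,
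\begin{equation}\label{eq:printed}
R(T)=O\Big(\frac1\delta LdT_MS\sqrt{\frac{A\log AT}{T}}+\frac{CT_MS^2A\log T}{(1-\rho)T}\Big),\qquad C(T)=0 .
\end{equation}
Their Assumption~3.7 requires $\delta>LdT_MS\sqrt A\,\omega+CSA(\log T)/(T(1-\rho))$. Theorem~\ref{thm:main} covers this choice of $K$, with leading constant $50$, and has the same probability. Read literally, however, each half of \eqref{eq:printed} needs a correction.

\medskip
\noindent\textbf{Regret:} If $\delta>Ld$, then $G<0$ everywhere and the problem is unconstrained. For $\delta\le Ld$, the bound \eqref{eq:regret} gives
\[
R(T)\le\frac{4LK\omega}{\delta}=4\kappa\cdot\frac1\delta LdT_MS\sqrt{\frac{A\log T}{T}},\qquad \kappa=\frac{K}{dT_MS\sqrt A}.
\]
This is the first term of \eqref{eq:printed} with the factor $\kappa$ made explicit, and there is no second term. For the smallest admissible $K$ we have $\kappa=50L$. The same factor occurs in the original proof, whose Appendix~D.2 yields a bound proportional to $LK/\delta$. It is omitted from the statement, but Appendix~\ref{app:factor} shows that it cannot be removed.

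\medskip
\noindent\textbf{Constraint Violation:} The original proof uses the tightened constraint in every epoch, and it applies in every epoch a lemma that requires $\epsilon_e\le\delta$. This is case (a). Their Assumption~3.7 does not guarantee feasibility. If infeasible constraints are dropped, case (c) gives $C(T)=0$ for all large $T$ on every fixed instance. For that fallback, the claim under their Assumption~3.7 alone is false (Appendix~\ref{app:fallback}). Case (b) shows that a cautious fallback recovers their threshold on $\delta$, up to the factor $25$ and without the mixing term.

\subsection{Further Modifications}

The proof uses only that $F$ is concave, $G$ is convex, and both are Lipschitz in total variation. With the corresponding Lipschitz constants, it therefore covers vector rewards. It also covers any number of constraints with a common Slater policy, by taking $G$ to be their maximum. No further union bound is needed.

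The schedule $\epsilon_e$ enters only through the inequalities \eqref{eq:eps} below. These also hold for the variant in the original paper that replaces $t_e$ in $\epsilon_e$ by $\max\{t_e,T_l\}$, for a known $T_l\le T$.

\section{Conclusion}

We reduced the guarantees for \NAM\ to the fact that its empirical frequencies follow its plans. This fact comes from a one-step inequality for the true chain, and it does not depend on how the plans are selected. It may therefore be useful for other algorithms that plan over the same confidence sets. The argument does use a hitting time bound for every policy that is played, and we do not know how to replace $T_M$ by the diameter.

\appendix

\section{Proof of Lemma~\ref{lem:slater}}\label{app:slater}

If $\epsilon_e>\delta$, the claim holds because any two values of $F$ differ by at most $L$. Otherwise put $\alpha=\epsilon_e/\delta$ and $q=(1-\alpha)q^*+\alpha q^\circ$. Then $(q,P)$ is a plan, and convexity gives $G(q)\le-\alpha\delta=-\epsilon_e$. So \eqref{eq:program} is feasible, and $F(q_e)\ge F(q)\ge F(q^*)-L\alpha$. \qed

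\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $v(s)=\sum_a\pi(a|s)(u(s,a)+T_Mb(s,a))\ge0$. Conditioning on the first step of the true chain gives
\[
1+\sum\nolimits_{s'}P_\pi(s,s')\,m_\pi(s',x)-m_\pi(s,x)=\ell(x)\,\mathbf 1\{s=x\},
\]
where $\ell(x)\ge1$ is the mean return time to $x$. Multiply by $w(x)=v(x)/\ell(x)\ge0$ and sum over $x$. With $\lambda=\sum_xw(x)$ and $h(s)=\sum_xw(x)\,m_\pi(s,x)$, we obtain
\begin{equation}\label{eq:poisson}
\lambda=v(s)+h(s)-(P_\pi h)(s)\quad\text{for all }s,\qquad 0\le h\le\lambda T_M .
\end{equation}

If $\lambda\ge1$, divide \eqref{eq:poisson} by $\lambda$. Since $\ip qu\le1$ and $v/\lambda\le v$, the function $h/\lambda$ satisfies \eqref{eq:drift}.

If $\lambda<1$, then $0\le h\le T_M$. Average \eqref{eq:poisson} against the state marginal of $q$, and rewrite the average of $h$ using \eqref{eq:balance}:
\[
\lambda=\ip qu+\sum_{s,a}q(s,a)\Big[T_M\,b(s,a)+\sum_{s'}\big(\tilde P(s'|s,a)-P(s'|s,a)\big)h(s')\Big].
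\]
Each bracket is nonnegative, by the definition of $b$ and because $0\le h\le T_M$. Hence $\ip qu\le\lambda$, and \eqref{eq:poisson} gives \eqref{eq:drift}. \qed

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

We use the Azuma--Hoeffding inequality in the following form \citep[Lemma~A.7, applied after centering]{cesa2006}. Suppose that, given the past, each of $X_1,\dots,X_n$ has mean at most $0$ and lies in an interval of length $c$ determined by the past. Then $\Pr(\sum_iX_i>x)\le\exp(-2x^2/(nc^2))$ for $x>0$.

\medskip
\noindent\textbf{Confidence sets.} The successive states observed after a pair $(s,a)$ can be drawn in advance, independently from $P(\cdot|s,a)$. Apply the inequality to each subset of $\cS$. It shows that the empirical law of the first $n$ draws has $\ell_1$ error above $\eta$ with probability at most $2^Se^{-n\eta^2/2}$, as in \citet{weissman2003}. Unvisited pairs satisfy \eqref{eq:conf} automatically. Take a union bound over the start time $t$, the pair, and the count $n\le t$. The probability that $P$ is implausible in some late epoch is then at most
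\[
\sum_{t\ge\sqrt T}SAt\cdot2^S(2At)^{-7S}\le\frac1{64}\sum_{t\ge\sqrt T}t^{-6}\le T^{-5/2}.
\]

\noindent\textbf{Counting.} By \eqref{eq:doubling} and the Cauchy--Schwarz inequality,
\[
W:=\sum_{t=1}^T\frac1{\sqrt{n_{e(t)}(s_t,a_t)}}\le\sum_{s,a}\sum_{k=1}^{T\hat q(s,a)}\sqrt{\frac2k}\le\sum_{s,a}\sqrt{8T\hat q(s,a)}\le\sqrt{8SAT}.
\]
The pair that ends an epoch contributes $n_e/\sqrt{n_e}\ge1$ to $W$ during that epoch. So at most $W+1$ epochs start by time $T$. The first is not late, so at most $W$ are late.

\medskip
\noindent\textbf{Telescoping.} Fix an indicator $u$ on $\cS\times\cA$. Let $b_e$ and $h_e$ be given by Lemma~\ref{lem:drift} for the plan and policy of epoch $e$. For a late step $t$ in epoch $e$, put
\[
X_t=\ip{q_e}u-u(s_t,a_t)-T_M\,b_e(s_t,a_t)-h_e(s_t)+h_e(s_{t+1}),
\]
and put $X_t=0$ for the other steps. The history $(s_1,a_1,\dots,s_t)$ determines the current epoch, its plan and whether it is late. Given this history, $X_t$ has mean at most $0$ by \eqref{eq:drift}, and it lies in an interval of length $1+2T_M\le3T_M$. Therefore
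\[
\sum\nolimits_tX_t\le4T_M\sqrt{SAT\log T}
\]
for all $2^{SA}$ indicators at once, except with probability $2^{SA}T^{-32SA/9}\le T^{-5/2}$.

The two failure probabilities add up to at most $2T^{-5/2}\le T^{-5/4}$. Suppose that neither failure occurs. In a late epoch both $P$ and $\tilde P_e$ are plausible, so $b_e$ is at most the radius in \eqref{eq:conf}. The differences $h_e(s_t)-h_e(s_{t+1})$ sum to at most $T_M$ over each late epoch. Hence
\begin{align*}
T\ip{\bar q-\hat q}u&=\sum_{t\text{ not late}}\big(\ip{\bar q}u-u(s_t,a_t)\big)+\sum_{t\text{ late}}\big(\ip{q_{e(t)}}u-u(s_t,a_t)\big)\\
&\le2\sqrt T+4T_M\sqrt{SAT\log T}+T_MW\sqrt{14S\log(2AT)}+T_MW .
\end{align*}
If $T<2A$, then $\Delta>1$ and the distance bound is trivial. Otherwise $\log(2AT)\le2\log T$. Using also $\log T\ge\log2$, the four terms are at most $2.5$, $4$, $15$ and $3.5$ times $T_MS\sqrt{AT\log T}$. Their sum is at most $T\Delta$. Maximizing over $u$ completes the proof. \qed

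\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the event of Lemma~\ref{lem:track}. The choice of $K$ gives $Ld\Delta\le K\omega/2$. A late step $t$ satisfies $\sqrt T\le t_{e(t)}\le T$ and $t_{e(t)}>t/2$, so
\begin{equation}\label{eq:eps}
K\omega/\sqrt2\le\epsilon_{e(t)}\le K\sqrt{2(\log T)/t}.
\end{equation}
The average of a nonincreasing sequence over the late steps is at most its average over $\{1,\dots,T\}$. Applying this to the upper bound in \eqref{eq:eps} shows that the average $\bar\epsilon$ of $\epsilon_{e(t)}$ over the late steps is at most $2\sqrt2K\omega\le3K\omega$.

\subsection{Objective Regret Bound}

By the Lipschitz property, concavity and Lemma~\ref{lem:slater},
\[
R(T)\le F(q^*)-F(\bar q)+L\Delta\le L\bar\epsilon/\delta+L\Delta\le3LK\omega/\delta+L\Delta .
\]
This is \eqref{eq:regret}.

\subsection{Bounding Constraint Violations}

By the Lipschitz property and convexity, $G(\hat q)$ is at most $Ld\Delta$ plus the average of $G(q_{e(t)})$ over the late steps. A late epoch without fallback has
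\[
G(q_e)\le-\epsilon_e\le-K\omega/\sqrt2\le-Ld\Delta .
\]
Together with the feasibility statement of Lemma~\ref{lem:slater}, this proves case (a). In case (b), a late fallback has $G(q_e)\le G(q^\circ)\le-\delta\le-Ld\Delta$, because $(q^\circ,P)$ is a plan. So again $G(\hat q)\le0$.

For case (c), note that $G\le G(q^\circ)+Ld\le Ld-\delta$ everywhere. We may thus assume $\delta\le Ld$, and then (c) gives $\delta\ge10K\omega$. So every fallback has $G(q_e)\le Ld-K\omega/\sqrt2$. A late step $t$ uses a fallback only if $\epsilon_{e(t)}>\delta$, which by \eqref{eq:eps} requires $t<2K^2\omega^2T/\delta^2$. The indicator of this condition is nonincreasing in $t$. Hence such steps form a fraction at most $2K^2\omega^2/\delta^2\le K\omega/(5Ld)$ of the late steps, and
\[
G(\hat q)\le K\omega\Big(\frac12-\frac1{\sqrt2}+\frac15\Big)<0 .
\]
This completes the proof. \qed

\section{Further Discussions}

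This appendix justifies the two corrections in Section~\ref{sec:compare}. It is not used in the proof of Theorem~\ref{thm:main}.

Take two states and the actions $\{0,1\}$, and let the next state always be uniform. Then $T_M=2$, and $C$ and $\rho$ can be taken to be absolute constants. Let $d=1$ and
\[
r(s,a)=c_1(s,a)=a,\qquad f(x)=Lx,\qquad g(x)=Lx-\delta,\qquad 0<\delta\le L .
\]
Always playing action $0$ satisfies Assumption~\ref{as:slater}. Here $F=G+\delta$ is affine and $F(q^*)=\delta$, so $R(T)=-G(\hat q)$. Policies that ignore the state show that plans attain every value of $\ip qr$ in $[0,1]$. Thus \eqref{eq:program} is feasible exactly when $\epsilon_e\le\delta$, and in that case $G(q_e)=-\epsilon_e$. We again work on the event of Lemma~\ref{lem:track}.

\subsection{Regarding the Factor $\kappa$}\label{app:factor}

Let $\delta=L$ and fix any $K$ allowed by Theorem~\ref{thm:main}. For large $T$, every late epoch has $\epsilon_e\le K\sqrt{\log T}/T^{1/4}\le\delta$. Then \eqref{eq:eps} gives
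\[
R(T)\ge\bar\epsilon-L\Delta\ge K\omega\Big(\frac1{\sqrt2}-\frac12\Big)\ge\frac{LK\omega}{5\delta}.
\]
So our bound $4LK\omega/\delta$ is tight on this instance up to a factor of $20$. The expression in \eqref{eq:printed} is here of order $\omega$, whatever $L$ and $K$ are. Its implied constant must therefore grow in proportion to $\kappa$.

\subsection{Regarding Infeasible Epochs}\label{app:fallback}

Let $L=1$, fix any $K>0$, and let $\delta=T^{-1/3}$. Assumption~3.7 of \citet{agarwal2022concave} holds for large $T$. Suppose that the fallback drops the constraint, so that it has $G(q_e)=1-\delta$.

For large $T$, each late step $t\le T^{2/3}$ has $\epsilon_{e(t)}\ge KT^{-1/3}\sqrt{(\log T)/2}>\delta$ and uses the fallback. There are at least $T^{2/3}-2\sqrt T-1$ such steps. Every other late step has $G(q_{e(t)})\ge-\epsilon_{e(t)}$. Since $\bar\epsilon\le3K\omega$ for every $K>0$,
\[
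G(\hat q)\ge(1-\delta)\frac{T^{2/3}-2\sqrt T-1}{T}-3K\omega-\Delta=(1-o(1))\,T^{-1/3}.
\]
Thus, for large $T$, this instance has $C(T)>0$ with probability at least $1-T^{-5/4}$.

\end{document}
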